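# The Simulation Cost of Doubly Robust Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many simulator calls are needed to obtain the variance reduction of the doubly robust policy gradient (DR-PG) of Huang and Jiang (2020). Suppose we have $n$ real trajectories of length $H$ and $m$ calls to a simulator whose one-step samples differ from the observed transitions at up to $K\ge1$ steps per trajectory, on average. The smallest excess variance over ideal DR-PG that an unbiased estimator can guarantee is $\Theta(\min\{H/n,\ K^2H^2/m\})$. The lower bound holds even when the simulator is exactly right, the true Q-function is free, and the Cramér–Rao bound is arbitrarily close to zero. On some such problems, every unbiased estimator needs $\Omega(nH^3)$ calls to improve by one percent on the trajectory-wise control variate of Cheng et al. (2019), which makes no calls. We also prove the lower bound for deterministic environments and for confidence intervals.

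## 1 Introduction

DR-PG (Huang and Jiang, 2020) is a policy gradient (PG) estimator that takes an approximate Q-function $\tilde Q$ and its gradient $\nabla\tilde Q$ as side information. It is unbiased however wrong they are. When both are correct, it attains the Cramér–Rao bound in tree MDPs and has zero variance in deterministic ones. Its advantage over the trajectory-wise control variate (TrajCV) of Cheng et al. (2019) comes entirely from $\nabla\tilde Q$.

Huang and Jiang obtain this side information from simulated rollouts at every visited state, and point out in their Section 5.4 that doing so is expensive. The Cramér–Rao bound says nothing about this expense. *Could another estimator deliver the same variance with much less simulation?*

**Summary of the Paper** We answer this question up to constant factors. The answer depends on the *mismatch* $K$, the expected number of steps of a real trajectory at which a simulated transition differs from the observed one. Both model error and randomness in the environment contribute to $K$.

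A sampled version of DR-PG adds variance $O(K^2H^2/m)$ to the ideal one (Proposition 1). Our main result (Theorem 2) constructs problems on which ideal DR-PG has almost no variance, TrajCV has variance at most $v/n$ with $v=\Theta(H)$, and every unbiased estimator has variance at least

$$
\frac{(1-\varepsilon)\,v}{n+C_\varepsilon\, m/(K^2H)}. \tag{1}
$$

So $K^2$ simulated trajectories are worth only $O(1)$ real ones. This holds even for an exact simulator, where a user who trusted the simulator could exchange them one for one. The factor $K^2$, which can be of order $H^2$, is the price of staying unbiased in case the simulator is wrong. Table 1 collects the comparison.

## 2 Related Work

DR-PG is the derivative of the doubly robust (DR) estimator for off-policy evaluation (Jiang and Li, 2016; Thomas and Brunskill, 2016). It extends TrajCV (Cheng et al., 2019; Pankov, 2018). Kallus and Uehara (2020) and Ni et al. (2022) give efficiency bounds and efficient estimators for off-policy gradients. Those lower bounds do not charge for side information. Recent lower bounds for policy optimization (Cesani et al., 2026; Paczolay et al., 2026) concern sample complexity.

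The closest algorithmic work uses simulators as control variates (Liu et al., 2026; Hemo et al., 2026) or for counterfactual baselines (Kim et al., 2026). Liu et al. couple real and simulated trajectories and treat the cost of simulation as negligible. Tucker et al. (2018) question the empirical benefit of elaborate baselines. Zhao et al. (2026) give examples where an exact value function removes none of the variance that an optimal correction removes. We are not aware of an earlier lower bound on the simulation needed to find such a correction.

Our proof borrows three familiar devices: a Gaussian branching random walk, hidden signs at locations that the data rarely revisit (in the spirit of Robins and Ritov, 1997), and random state names that prevent shortcuts (as in Childs et al., 2003). The new step is Lemma 7, which shows that a drift caused by transitions can be passed off as luck in the actions.

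**Table 1.** Average variance on the problems of Theorem 2 with an exact simulator.

| Estimator | Uses | Variance |
|---|---|---|
| TrajCV | exact $Q$ | at most $v/n$, with $v=\Theta(H)$ |
| Ideal DR-PG | exact $Q$ and $\nabla Q$ | arbitrarily small |
| REINFORCE in the simulator (biased if it is wrong) | $m\ge H$ calls | $O(H^2/m)$ |
| Sampled DR-PG (Proposition 1) | $m\ge4nH$ calls | $O(K^2H^2/m)$ |
| **Any unbiased estimator** (Theorem 2) | exact $Q$ and $m$ calls | **at least (1)** |

## 3 Preliminaries

### 3.1 MDPs and Policy Gradient

An episodic MDP $M$ has finite state and action spaces, a start state $s_0$, and a finitely supported kernel $P(r,s'\mid s,a)$. Episodes have steps $t=0,\dots,H-1$. States encode time, so any discount can be absorbed into the rewards. We assume $\sum_t|r_t|\le1$ along every possible path from every state. In a *tree MDP*, each reachable nonterminal state has a unique history.

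The policy $\pi_\theta$ is known. We take $\theta$ to be scalar; for a vector parameter, the results apply to each directional derivative. The score $\psi(s,a)=\nabla\log\pi_\theta(a\mid s)$ satisfies $\mathbb E_{a\sim\pi_\theta(s)}\psi(s,a)^2\le1$. We write $\Psi_t=\sum_{j\le t}\psi(s_j,a_j)$.

The goal is to estimate the gradient $\nabla J$ of the expected return. REINFORCE (Williams, 1992) outputs $\Psi_{H-1}\sum_t r_t$. It is unbiased, and its second moment is at most $H$ because $\Psi_t$ is a martingale.

### 3.2 Two Ideal Estimators

A *simulator* is a second MDP $\tilde M$ on the same spaces. Let $V,Q$ and $\tilde V,\tilde Q$ be the value functions of $\pi_\theta$ in $M$ and $\tilde M$. After regrouping, DR-PG is

$$
G_{\rm DR}=\nabla\tilde V(s_0)+\sum_t\Big[\Psi_t\big(r_t+\tilde V(s_{t+1})-\tilde Q(s_t,a_t)\big)+\nabla\tilde V(s_{t+1})-\nabla\tilde Q(s_t,a_t)\Big]. \tag{2}
$$

Huang and Jiang (2020, Sections 5.1 and 5.3) show that $\mathbb E\,G_{\rm DR}=\nabla J$ for every $\tilde M$. They also show that its variance equals the Cramér–Rao bound when $\tilde M=M$ is a tree MDP.

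With $b(s)=\mathbb E_{a\sim\pi_\theta(s)}[\psi(s,a)Q(s,a)]$, TrajCV with the exact Q-function is

$$
G_{\rm TCV}=\sum_t\Big[\Psi_t\big(r_t+V(s_{t+1})-Q(s_t,a_t)\big)+b(s_t)\Big]. \tag{3}
$$

Both formulas use one trajectory. Averaging over $n$ trajectories divides their variances by $n$.

### 3.3 Estimation with a Simulator

An *$(n,m)$-estimator* $\hat g$ is any randomized algorithm that receives $n$ independent on-policy trajectories from $M$ and makes at most $m$ adaptive calls to $\tilde M$. A call specifies any pair $(s,a)$ and returns a sample from $\tilde P(\cdot,\cdot\mid s,a)$. Other computation is free. The estimator is *unbiased* if $\mathbb E\,\hat g=\nabla J$ for every pair $(M,\tilde M)$.

Our lower bounds allow a call to return the whole distribution $\tilde P(\cdot,\cdot\mid s,a)$. They therefore cover common random numbers and any other coupling of rollouts.

A pair has *mismatch at most $K$* if every trajectory possible in $M$ satisfies

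$$
\sum_t\big(1-\tilde P(r_t,s_{t+1}\mid s_t,a_t)\big)\le K .
$$

Every pair has mismatch at most $H$.

## 4 Warm-up: Sampling DR-PG

A *rollout* from $s$ runs $\pi_\theta$ in $\tilde M$. It returns its total reward $R$ and the product $G$ of $R$ with its total score. Thus $\mathbb ER=\tilde V(s)$, $\mathbb EG=\nabla\tilde V(s)$, $|R|\le1$ and $\mathbb EG^2\le H$.

Given a real trajectory $\tau$, compute a number $Y$ with at most $4H$ calls, as follows.

1. Roll out from $s_0$ to obtain $G_0$.
2. For each $t$, sample $(r_t',s_t')\sim\tilde P(\cdot,\cdot\mid s_t,a_t)$. Let $\mathcal T=\{t:(r'_t,s'_t)\ne(r_t,s_{t+1})\}$.
3. If $\mathcal T$ is empty, set $Y=G_0$. Otherwise pick $t\in\mathcal T$ uniformly, obtain rollouts $(R,G)$ from $s_{t+1}$ and $(R',G')$ from $s'_t$, and set

$$
Y=G_0+|\mathcal T|\,\big[\Psi_t(r_t+R-r'_t-R')+G-G'\big].
$$

**Proposition 1.** *Let $m\ge4nH$. Let $\hat g$ be the average of $Y$ over the $n$ trajectories, with $k=\lfloor m/(4nH)\rfloor$ independent repetitions for each. Then $\hat g$ is unbiased, and on every pair with mismatch at most $K$,*

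$$
\operatorname{Var}(\hat g)\le\frac{\operatorname{Var}(G_{\rm DR})}{n}+\frac{640\,(K+1)^2H^2}{m}.
$$

*Proof.* Let $h_t(r,s)=\Psi_t(r+\tilde V(s))+\nabla\tilde V(s)$. Then

$$
\mathbb E[Y\mid\tau]=\nabla\tilde V(s_0)+\sum_t\mathbb E\Big[\mathbf 1\{t\in\mathcal T\}\big(h_t(r_t,s_{t+1})-h_t(r_t',s_t')\big)\,\Big|\,\tau\Big].
$$

The indicator can be dropped, since the difference vanishes for $t\notin\mathcal T$. Also $\mathbb E[h_t(r_t',s_t')\mid\tau]=\Psi_t\tilde Q(s_t,a_t)+\nabla\tilde Q(s_t,a_t)$. Hence $\mathbb E[Y\mid\tau]=G_{\rm DR}$, and $\hat g$ is unbiased.

Given $\tau$, the count $|\mathcal T|$ is a sum of independent indicators with total mean at most $K$. Its second moment is therefore at most $K^2+K$. Given also step 2 and $t$, the bracket in step 3 has second moment at most $18\max_j\Psi_j^2+8H$. Doob's inequality gives $\mathbb E\max_j\Psi_j^2\le4H$. As $G_0$ is independent of the rest,

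$$
\mathbb E\operatorname{Var}(Y\mid\tau)\le H+80H(K^2+K)\le80H(K+1)^2 .
$$

The claim follows from the law of total variance and $nk\ge m/(8H)$. ∎

The estimator does not need to know $K$, and it only calls the simulator at states it has already seen.

## 5 A Matching Lower Bound

In the previous section, the factor $K^2$ came from estimating $K$ corrections separately. One might hope to do better by sharing rollouts between steps, allocating them adaptively, or abandoning the form (2). We now rule this out.

### 5.1 Main Result

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. Let $H\ge12$, $1\le K\le H/4$, $n\ge1$ and $m\ge0$ be integers, and let $\eta>0$. Choose either scenario:*

- *(a) the simulator is exact, so $\tilde M=M$;*
- *(b) both $M$ and $\tilde M$ are deterministic.*

*There are finite spaces, a policy with $|\psi|=1$, a number $v\in[c_\varepsilon H,H]$, and a distribution over pairs of tree MDPs in that scenario, all with mismatch at most $K$, such that:*

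1. *All these MDPs have the same Q-function.*
2. *$\mathbb E\operatorname{Var}(G_{\rm DR})\le\eta$ and $\mathbb E\operatorname{Var}(G_{\rm TCV})\le v$.*
3. *Every unbiased $(n,m)$-estimator satisfies*

$$
\mathbb E\operatorname{Var}(\hat g)\ \ge\ \frac{(1-\varepsilon)\,v}{n+C_\varepsilon\,m/(K^2H)} .
$$

*Here each variance is for a fixed pair, and $\mathbb E$ averages over the pair.*

**Remark 3.** The proof uses unbiasedness only on pairs that have mismatch at most $K$ and the Q-function of part 1. The bound therefore holds for estimators that are told $K$ and the true $Q$.

**Corollary 4.** *For $H\ge12$, $1\le K\le H$ and $n,m\ge1$,*

$$
\sup_{\text{spaces, policy}}\ \inf_{\hat g\text{ unbiased}}\ \sup_{\text{mismatch}\le K}\Big[\operatorname{Var}(\hat g)-\frac{\operatorname{Var}(G_{\rm DR})}n\Big]=\Theta\Big(\min\Big\{\frac Hn,\frac{K^2H^2}{m}\Big\}\Big),
$$

*with universal constants.*

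*Proof.* For the upper bound, use Proposition 1 if $640(K+1)^2H^2/m<H/n$, and REINFORCE otherwise. For the lower bound, apply Theorem 2 with $\varepsilon=1/2$, a small $\eta$, and mismatch $\lfloor\min\{K,H/4\}\rfloor\ge K/8$. ∎

**Special case when most transitions are random** Take scenario (a) and $K=\lfloor H/4\rfloor$. If $m\le\varepsilon nK^2H/C_\varepsilon$, part 3 is at least $(1-2\varepsilon)v/n$. Removing a fraction greater than $2\varepsilon$ of TrajCV's variance thus takes $\Omega_\varepsilon(nH^3)$ calls. Yet the Cramér–Rao bound permits removing essentially all of it.

**Special case when the environment is deterministic** Scenario (b) gives the same conclusion in the setting where DR-PG can have zero variance. The simulator mispredicts transitions, but its values are accurate enough to make (2) almost noiseless. By contrast, an exact deterministic simulator has $K=0$, and Proposition 1 gives variance $O(H^2/m)$.

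### 5.2 Construction of the Hard Instances

**Constants.** Choose $\beta\ge2$, $\sigma>0$, and an odd nondecreasing function $F:\mathbb R\to[-1,1]$ with finitely many values. For $X\sim\mathcal N(0,1+\sigma^2)$, we require

$$
\Big(1-\frac3{\beta^2}\Big)^2\,\frac{\operatorname{Corr}(X,F(X))^2}{1+\sigma^2}\ge1-\frac\varepsilon2. \tag{4}
$$

This holds if $\beta$ is large, $\sigma$ is small, and $F$ is a rescaled step approximation to the identity. These choices depend only on $\varepsilon$. Put

$$
L=\lceil H/3\rceil,\qquad N=H-K-L-1\ge H/4,\qquad v=\frac N{\beta^2}\,\mathbb EF(X)^2,\qquad C_\varepsilon=\frac{12}{\sigma^2}.
$$

**Policy.** The actions are $1,\dots,A$, where $A\ge4$ is even and will be taken large. At every state, $\pi_\theta(a)\propto\exp(\theta(-1)^a)$. We work at $\theta=0$, so actions are uniform and $\psi=(-1)^a$.

**Dynamics.** An episode has three stages, and only its last step is rewarded.

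1. *Branching ($K+1$ steps).* A state at time $t\le K$ is a word $u=(a_0,e_0,\dots,a_{t-1},e_{t-1})$ of actions and signs. For $t<K$, we call $(u,a)$ a *fork*. It leads to $(u,a,e)$ for a sign $e\in\{\pm1\}$. For $t=K$, we call $\ell=(u,a)$ a *leaf*. There are $\Lambda=A(2A)^K$ leaves, and each has a *label* $y_\ell$ in the range of $F$.

2. *Corridor ($L$ steps).* Let $W=n+m+H\Lambda^2$, and let $\nu_1,\dots,\nu_L$ be injections from the leaves to the *names* $\{1,\dots,W\}$. Whatever the actions, leaf $\ell$ leads through the names $\nu_1(\ell),\dots,\nu_L(\ell)$ and then to the state $(\ell,y_\ell)$. Unused names lead to a dead end with zero reward. A corridor state consists of a name and the corridor actions taken so far, which keeps the MDP a tree.

3. *Payoff ($N$ steps).* From any state $(\ell,y)$, the state records the next $N$ actions. If their scores sum to $S$, the reward is $y\,\phi(S)$. Here $\phi(S)$ is $S/(\beta\sqrt N)$ clipped to $[-1,1]$.

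It remains to say how the signs are chosen. In $M^{\rm coin}$ they are fair coin flips. In $M^+$ they are always $+1$. In $M^\zeta$, the sign at fork $f$ is a fixed number $\zeta_f$. These three MDPs share their names and labels.

**Random instances.** Draw all of the following independently:

- uniform injections $\nu_1,\dots,\nu_L$;
- a uniform sign $\zeta_f$ and a variable $Z_f\sim\mathcal N(0,1/K)$ for each fork $f$;
- a variable $Z_\ell\sim\mathcal N(0,\sigma^2)$ for each leaf $\ell$.

Let $D(\ell)\in\{0,\dots,K\}$ be the length of the longest initial run of signs in $\ell$ that agree with $\zeta$. For $\delta\in\mathbb R$, set

$$
y_\ell=F\Big(\sum_{f\text{ on the path to }\ell}Z_f+Z_\ell+\frac{\delta\,D(\ell)}K\Big). \tag{5}
$$

The distribution in Theorem 2 has $\delta=0$. Its pair $(M,\tilde M)$ is $(M^{\rm coin},M^{\rm coin})$ in scenario (a) and $(M^\zeta,M^+)$ in scenario (b). Write $\mathbb P_*$ for the joint law of this instance and the estimator's run.

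For comparison, let $\mathbb P_\delta$ be the law when the labels follow (5) and the real MDP is $M^\zeta$. The simulator is still $M^{\rm coin}$ in (a) and $M^+$ in (b). In scenario (b), $\mathbb P_*=\mathbb P_0$. All these pairs have mismatch at most $K$.

### 5.3 Variance Analysis of the Ideal Estimators

Since $\phi$ is odd, every state $(\ell,y)$ has value zero. Hence $Q=0$ before the payoff stage. The payoff stage is the same in all instances, which proves part 1 of Theorem 2.

The gradient does depend on the label: $\nabla V(\ell,y)=\lambda y$, where $\lambda=\mathbb E[S\phi(S)]$. From $\mathbb ES^4\le3N^2$ we get $\mathbb E[S^2\mathbf 1\{|S|>\beta\sqrt N\}]\le3N/\beta^2$, so

$$
\frac{\sqrt N}\beta\Big(1-\frac3{\beta^2}\Big)\le\lambda\le\frac{\sqrt N}{\beta}\le\sqrt H. \tag{6}
$$

At any earlier state, $\nabla V$ is $\lambda$ times the expected label reached from it. Define $\gamma(\delta)=\lambda\,\mathbb EF(X+\delta)$, so that $\gamma(0)=0$.

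**Lemma 5.** *Under $\mathbb P_\delta$, the true gradient $\nabla J$ has mean $\gamma(\delta)$ and variance at most $H/A$. Moreover,*

$$
\mathbb E_*(\nabla J)^2\le H/A,\qquad \mathbb E_*G_{\rm DR}^2\le H^3/A,\qquad \mathbb E_*G_{\rm TCV}^2\le v .
$$

*Proof.* Every leaf reachable in $M^\zeta$ has $D(\ell)=K$. Given $\zeta$, the ratio $\nabla J/\lambda$ is therefore an average of $A$ independent terms in $[-1,1]$, one for each first action, each with mean $\mathbb EF(X+\delta)$. The same holds in $M^{\rm coin}$ at $\delta=0$. This proves the claims about $\nabla J$.

Now let $\delta=0$. For a branching state $u$, write $\nabla\tilde V(u)=\lambda\bar y_u$. Let $\mu_u$ be the conditional mean of a label below $u$, given the variables $Z_f$ on the path to $u$. Given those variables, $\bar y_u$ is again an average of $A$ independent terms in $[-1,1]$, each with mean $\mu_u$. Thus $\|\bar y_u-\mu_u\|_2\le A^{-1/2}$.

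All residuals $r_t+\tilde V(s_{t+1})-\tilde Q(s_t,a_t)$ vanish. From time $K$ onward, the two MDPs have identical deterministic transitions. So (2) reduces to

$$
G_{\rm DR}=\lambda\Big[\bar y_{s_0}+\sum_{t<K}\Big(\bar y_{s_{t+1}}-\mathbb E_{s'\sim\tilde P(\cdot\mid s_t,a_t)}\,\bar y_{s'}\Big)\Big].
$$

We have $\mu_{s_0}=0$, and the two successors of a fork have the same $\mu$. The real path is independent of the Gaussian variables. The triangle inequality gives $\|G_{\rm DR}\|_2\le\lambda(2K+1)/\sqrt A\le\sqrt{H^3/A}$.

The residuals in (3) also vanish, and $b=0$ before the payoff stage. In that stage, $b(s_t)$ equals $y_\ell$ times a conditional mean of $\frac12[\phi(S'+1)-\phi(S'-1)]$, where $S'$ is the sum of the other $N-1$ scores. This factor lies in $[0,1/(\beta\sqrt N)]$. Hence $|G_{\rm TCV}|\le|y_\ell|\sqrt N/\beta$, which gives the last claim. ∎

### 5.4 Proof of the Lower Bound

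Under $\mathbb P_\delta$, each real transition adds $\delta/K$ to the argument of $F$ in (5). An unbiased estimator must respond to the total drift $\delta$. Under $\mathbb P_0$, the same drift could come from slightly lucky actions. We will see that these two explanations differ by only $O(\delta/K)$ at the leaves the estimator inspects.

Let $p$ be the tuple of the $n$ leaves reached in the real data. Let $U$ be the set of forks on their paths, so $|U|\le nK$. Say that a leaf $\ell$ is *read* if it occurs in $p$, or if a call is made at its last corridor name $\nu_L(\ell)$. The run depends only on the labels of leaves that are read.

**Lemma 6.** *Under $\mathbb P_0$ and given $p$, the expected number of leaves read outside $p$ is at most $4m/H$.*

The reason is that the estimator has to walk through each corridor. The proof is in Appendix A. From now on, let $I=n+C_\varepsilon m/(K^2H)$.

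**Lemma 7.** *There are random variables $T$ and $\Gamma$ such that, for every $\delta$ and every integrable function $h$ of the run,*

$$
\mathbb E_\delta h=\mathbb E_0\big[h\,e^{\delta T-\delta^2\Gamma/2}\big].
$$

*The variable $\Gamma$ is bounded, $T$ has all exponential moments, and*

$$
\mathbb E_0[T\mid p]=0,\qquad\mathbb E_0[T^2\mid p]=\mathbb E_0[\Gamma\mid p]\le I .
$$

*Proof.* Condition on $\zeta$, the names, the real actions and the estimator's random seed. Their joint law does not depend on $\delta$, and they determine $p$. The run is now a deterministic procedure that reads labels one at a time.

Let $\kappa(\ell)$ be the number of forks of $U$ on the path to $\ell$, and let $d(\ell)=D(\ell)-\kappa(\ell)$. Move the drift onto the real actions by setting

$$
Z'_f=Z_f+\frac\delta K\mathbf 1\{f\in U\},\qquad Z'_\ell=Z_\ell+\frac\delta K\,d(\ell).
$$

Then (5) becomes $y_\ell=F(\sum_fZ'_f+Z'_\ell)$, with no other dependence on $\delta$.

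Reveal every $Z_f'$ at the start, and reveal $Z'_\ell$ when $\ell$ is first read. The revealed variables determine the run. Each is a fresh Gaussian variable whose mean is shifted as above, and $Z'=Z$ under $\mathbb P_0$. Multiplying their likelihood ratios gives $e^{\delta T-\delta^2\Gamma/2}$, where

$$
T=\sum_{f\in U}Z_f+\sum_{\ell\text{ read}}\frac{d(\ell)Z_\ell}{K\sigma^2},\qquad
\Gamma=\frac{|U|}K+\sum_{\ell\text{ read}}\frac{d(\ell)^2}{K^2\sigma^2}.
$$

Both sums have boundedly many terms, and $|d(\ell)|\le K$. This gives the integrability claims. Under $\mathbb P_0$, the variable $T$ is the final value of a martingale with predictable quadratic variation $\Gamma$. Thus $\mathbb E_0[T\mid p]=0$ and $\mathbb E_0[T^2\mid p]=\mathbb E_0[\Gamma\mid p]$.

To bound the last quantity, condition only on $p$. The signs $\zeta_f$ with $f\notin U$ remain independent and uniform. At $\delta=0$ they affect neither the data nor the simulator, so they are independent of the set of leaves read.

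Fix a leaf $\ell$. Its forks in $U$ are its first $\kappa(\ell)$ forks, and it agrees with $\zeta$ at all of them except possibly the last. There are two cases.

- If it disagrees at the last of these forks, then $d(\ell)=-1$.
- Otherwise, including when $\kappa(\ell)=0$, the number $d(\ell)$ counts consecutive agreements with uniform signs outside $U$. Then $d(\ell)\ge0$ and $\mathbb P_0(d(\ell)\ge j\mid p)\le2^{-j}$.

In both cases $\mathbb E_0[d(\ell)^2\mid p]\le\sum_{j\ge1}(2j-1)2^{-j}=3$. Leaves in $p$ have $d(\ell)=0$. By Lemma 6,

$$
\mathbb E_0[\Gamma\mid p]\le n+\frac{3}{K^2\sigma^2}\cdot\frac{4m}H=I. \qquad∎
$$

In scenario (a), we must also compare fixed hidden signs with fresh coin flips. They differ only when two real trajectories share a fork. Appendix B proves the following.

**Lemma 8.** *Given $p$, the run has the same law under $\mathbb P_0$ and $\mathbb P_*$. The ratio $w(p)=\mathbb P_0(p)/\mathbb P_*(p)$ satisfies $\mathbb E_*w^2\le e^{n^2/(A-2)}$.*

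*Proof of Theorem 2.* Part 1 was shown in Section 5.3. Part 2 follows from Lemma 5 once $A\ge H^3/\eta$.

For part 3, we may assume $\mathbb E_*\hat g^2<\infty$. By Lemma 8, $\mathbb E_0\hat g^2$ is then finite too. There are finitely many instances, so unbiasedness and Lemma 5 give $\mathbb E_\delta\hat g=\gamma(\delta)$ for all $\delta$. Differentiate at zero using Lemma 7 and dominated convergence, and then apply Cauchy–Schwarz twice:

$$
\gamma'(0)=\mathbb E_0[\hat gT]\le\sqrt I\;\mathbb E_*\Big[w(p)\sqrt{\mathbb E_*[\hat g^2\mid p]}\Big]\le\sqrt{I\;\mathbb E_*w^2\;\mathbb E_*\hat g^2}. \tag{7}
$$

Differentiating the Gaussian density gives $\gamma'(0)=\lambda\,\mathbb E[XF(X)]/(1+\sigma^2)>0$. By (4) and (6), $\gamma'(0)^2\ge(1-\varepsilon/2)v$. Combining (7) with Lemmas 5 and 8,

$$
\mathbb E\operatorname{Var}(\hat g)=\mathbb E_*\hat g^2-\mathbb E_*(\nabla J)^2\ge\Big(1-\frac\varepsilon2\Big)\frac vI\,e^{-n^2/(A-2)}-\frac HA .
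$$

This is at least $(1-\varepsilon)v/I$ when $A\ge2+4n^2/\varepsilon$ and $A\ge4HI/(\varepsilon v)$. ∎

**Remark 9 (nearly correct simulators).** In scenario (a), it suffices that the estimator be unbiased whenever the real transition probabilities lie within some positive distance of the simulator's. To see this, fix the simulator and vary the real sign probabilities at the forks. The bias is a polynomial in these probabilities. If it vanishes near fair coins, it vanishes at every $M^\zeta$.

**Remark 10 (two actions).** For fixed $\varepsilon$, the proof needs $A$ only polynomial in $H,n,m$ and $1/\eta$. Take $A=2^q$, spell out each branching action in $q$ binary steps, and shorten the payoff stage accordingly. The added transitions are deterministic and have $Q=0$, so they contribute nothing to (2) or (3). The theorem therefore holds with two actions whenever $(K+1)q\le H/4$. The threshold $nH^3$ becomes $nH^3/q^2$.

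### 5.5 Lower Bound for Confidence Intervals

Some protection against a wrong simulator has to be required, since otherwise one could ignore the real data. That protection need not be unbiasedness. In prediction-powered inference (Angelopoulos et al., 2023), one asks for an interval that is valid whatever the quality of the predictions. The same obstruction applies.

**Theorem 11.** *There is a universal $c>0$ such that the following holds for the distributions of Theorem 2, with $\varepsilon=1/2$ and $A$ large enough. Suppose a procedure uses $n$ trajectories and $m$ calls, and outputs an interval that contains $\nabla J$ with probability at least $0.95$ for every pair. Then, with $\mathbb P_*$-probability at least $1/2$, the interval has length at least*

$$
c\,\sqrt{\frac{H}{n+m/(K^2H)}}.
$$

The proof is in Appendix C. For $m\le nK^2H$, this is within a constant factor of the length given by REINFORCE and Chebyshev's inequality.

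### 5.6 Practical Considerations

Suppose one simulator call costs as much as $\alpha$ real steps. The budget of an $(n,m)$-estimator would then buy $n+\alpha m/H$ real trajectories. If $\alpha\ge C_\varepsilon/K^2$, this is at least the denominator of (1). On our instances, spending the whole budget on TrajCV is then at least as good, up to rounding and a factor $1-\varepsilon$. A large gain can therefore be guaranteed only if simulation is cheaper than real interaction by much more than $K^2$.

These are worst-case statements. The hard instances have exponentially many states and no smoothness. In a small or smooth problem, a learned $\nabla\tilde Q$ may generalize across trajectories and cost much less.

## 6 Conclusion

With a finite simulation budget, the minimax excess variance over ideal DR-PG is of order $\min\{H/n,K^2H^2/m\}$. It is attained by the better of REINFORCE and a sampled version of DR-PG. Simulation can be cheap when the simulator reproduces most observed transitions. Otherwise the advantage of DR-PG over TrajCV can require order $H^2$ simulated steps per real step, for every unbiased estimator.

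## Appendix A: Proof of Lemma 6

Condition on everything except the names. A name at a given corridor layer is *seen* once it has occurred there in the data, in a call, or in an answer. At most $n+m$ names are ever seen at each layer. A call is *lucky* if it is made at a previously unseen name that is in use.

Given the history, the law of each $\nu_j$ is invariant under permutations of the unseen names. Each call is therefore lucky with conditional probability at most $\Lambda/(W-n-m)=1/(H\Lambda)$. Some call is lucky with probability at most $m/(H\Lambda)$. At most $\Lambda$ leaves can be read, so this event contributes at most $m/H$ to the expectation.

Suppose that no call is lucky and that a leaf $\ell$ outside $p$ is read. The name $\nu_L(\ell)$ does not occur in the data, and its first occurrence cannot be in a call. It must have been the answer to a call at $\nu_{L-1}(\ell)$. Continuing backward, a call was made at each of the $L$ names of $\ell$. Different leaves have different names at each layer, so at most $m/L\le3m/H$ such leaves are read. Adding the two contributions proves the lemma. ∎

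## Appendix B: Proof of Lemma 8

In scenario (b) the two laws coincide, so consider scenario (a). Under both laws, the labels, names, later actions and estimator's seed are independent of $p$ and have the same joint distribution. Together with $p$, they determine the run. This proves the first claim.

Every tuple $p$ has $\mathbb P_*(p)=A^{-n(K+1)}2^{-nK}$. If $\mathbb P_0(p)>0$, then $\mathbb P_0(p)=A^{-n(K+1)}2^{-|U|}$. Hence

$$
\mathbb E_*w^2=\mathbb E_0w=\mathbb E_0\,2^{nK-|U|}=\mathbb E_0\prod_{i=1}^n2^{k_i},
$$

where $k_i$ counts the forks of trajectory $i$ that an earlier trajectory visited. The event $k_i\ge j$ requires its first $j$ actions to match those of an earlier trajectory. Given the earlier trajectories, this has probability at most $nA^{-j}$. The conditional mean of $2^{k_i}$ is thus at most

$$
1+\sum_{j\ge1}2^{j-1}nA^{-j}=1+\frac n{A-2}.
$$

Applying this for $i=n,\dots,1$ gives $\mathbb E_*w^2\le e^{n^2/(A-2)}$. ∎

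## Appendix C: Proof of Theorem 11

Take $\delta=1/(2\sqrt I)\le1/2$. By Lemma 7, the laws of the run satisfy

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\delta)\le\mathbb E_0[-\delta T+\delta^2\Gamma/2]\le1/8 .
$$

Pinsker's inequality bounds their total variation distance by $1/4$. By Lemma 8, the distance between the laws of the run under $\mathbb P_0$ and $\mathbb P_*$ is at most $\frac12\sqrt{\mathbb E_*w^2-1}$. This is at most $0.05$ for large $A$.

Since $F$ is nondecreasing and nonconstant, the function $x\mapsto\mathbb EF(X+x)$ has a positive continuous derivative. With (6), this gives $\gamma:=\gamma(\delta)\ge c'\sqrt{H/I}$ for a universal $c'>0$. The number $\gamma$ does not depend on $A$. For large $A$, Lemma 5 and Chebyshev's inequality give

$$
\mathbb P_\delta(\nabla J<3\gamma/4)\le0.05,\qquad\mathbb P_*(\nabla J>\gamma/4)\le0.05 .
$$

By coverage, the upper endpoint of the interval is at least $3\gamma/4$ with $\mathbb P_\delta$-probability at least $0.9$. It is therefore at least $3\gamma/4$ with $\mathbb P_*$-probability at least $0.6$. The lower endpoint is at most $\gamma/4$ with $\mathbb P_*$-probability at least $0.9$. Both events occur with probability at least $1/2$, and then the length is at least $\gamma/2$. ∎
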